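# Finding the two best explanations for belief networks over a fixed finite-valued library is quasi-polynomial or NP-hard

Claude

*Autonomous unpublished manuscript*

## Abstract

Abdelbar and Hedetniemi showed that the second-best explanation for a belief network is NP-hard to find even when the best one is supplied. We determine which local tables cause this hardness. We consider networks of independent causes and observed findings, whose likelihoods come from a fixed finite library and are integer powers of 1/2. Equivalently, we consider finite-valued constraint satisfaction problems over an arbitrary finite domain. For every such library, finding the two most probable explanations is either NP-hard or solvable in deterministic quasi-polynomial time, and we give a criterion that separates the two cases. On the hard side, approximation within a ratio $2^{n^{1-\epsilon}}$ is also NP-hard. When linear programming finds the best explanation, the same classification applies to finding the second-best explanation given the best.

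*Keywords:* Bayesian belief networks; Next-best explanation; Valued constraint satisfaction; Dichotomy; Linear programming; Complexity

## 1. Introduction

A most probable explanation, or MAP assignment, says little about how decisive the evidence is. For that one needs the runner-up. In 1994, Shimony [14] proved that finding a MAP is NP-hard. In 1998, Abdelbar and Hedetniemi [1] proved that the runner-up is NP-hard to approximate even when the MAP is known. These reductions are free to choose their probability tables. In an application, the tables usually come from a small library, and one wants to know whether that library is hard.

For the best explanation and finite-valued libraries, Thapper and Živný [16] answered this question: either the basic linear program is exact, or the problem is NP-hard. Their theorem does not settle the next explanation. Lawler's method [11] finds it by fixing variables, and fixing variables can turn an easy library into a hard one. Moreover, libraries with a trivial MAP can behave very differently from one another. For soft equalities and implications, the second-best explanation is a minimum cut. For soft parity checks, it can be a minimum-weight nonzero codeword.

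The closest earlier result is the classification of Boolean surjective valued constraint problems by Fulla, Uppman and Živný [6]. They identified both of these phenomena on two-element domains. Matl and Živný [12] extended the tractable class of [6] to larger domains. Fromer and Globerson [5] gave linear programs for next-best assignments that are exact on trees.

Here we classify the problem of finding the two best explanations for every finite-valued library, on every finite domain and with tables of any arity. Hardness always comes from Max-Cut or from the minimum distance of a linear code. When neither reduction applies, one algorithm solves the problem in time $2^{(\log n)^{O(1)}}$. Unlike [6], we do not allow infinite costs, and our upper bound is not polynomial.

The algorithm keeps a list of candidate values for each variable. Some systems of lists are rigid, and linear programming handles these exactly. If the lists are not rigid, the disagreements among good explanations can be turned into new explanations. Too many independent disagreements would produce an explanation strictly between the best and the second-best, so a few guesses suffice to shorten the lists. This generalizes the fact that a graph has few near-minimum cuts [9]. The main difficulty is to make the argument work for solutions of a linear relaxation, since those are what the algorithm can compute.

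## 2. Bayesian belief networks over a library

Let $D$ be a finite set with at least two elements. A *library* $\Gamma$ is a finite set of functions from powers of $D$ to the nonnegative integers. Let $r\ge2$ bound their arities. An *instance* consists of variables and a list of constraints, with repetitions allowed. Each constraint applies some $\varphi\in\Gamma$ to a tuple of variables. The cost $c(x)$ of an assignment $x$ is the sum of the constraint values. We write $n$ for the number of variables plus the number of constraints.

An instance describes a belief network. Each variable is a root with a uniform prior on $D$. Each constraint is a binary leaf that is true with probability $2^{-\varphi}$ given its parents. The evidence is that all leaves are true, so

$$P(x\mid\mathcal E)\propto 2^{-c(x)}.$$

Unary constraints model nonuniform priors. Rational-valued libraries reduce to this case by shifting and scaling.

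The problem TOP-TWO$(\Gamma)$ asks for an assignment $b$ of least cost, together with an assignment of least cost among those different from $b$. NP-hardness refers to polynomial-time Turing reductions.

An *LP solution* gives each variable a distribution on $D$ and each constraint a distribution on tuples. The marginal at each position of a constraint must equal the distribution of the variable in that position. The cost of an LP solution is the sum of the expected constraint values. We call $\Gamma$ *exact* if, in every instance, the least cost of an LP solution equals the least cost of an assignment.

We use two published results.

**Theorem 1** ([10,16]). *If a library is not exact, then minimizing the cost of its instances is NP-hard. If it is exact, an optimal assignment can be found in polynomial time.*

**Theorem 2** ([3,4]). *For every prime $p$, it is NP-hard to approximate the minimum distance of a linear code over $\mathbb F_p$ within any fixed constant factor.*

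## 3. Complexity of second-best explanations

**Theorem 3.** *Let $\Gamma$ be a library. If $\Gamma$ is tame in the sense of Definition 4, then TOP-TWO$(\Gamma)$ can be solved in deterministic time $2^{(\log n)^{O(1)}}$. Otherwise it is NP-hard.*

We prove hardness in Section 4 and give the algorithm in Section 5. Tame libraries are exact by definition, and Theorem 1 disposes of libraries that are not exact. We therefore assume from now on that $\Gamma$ is exact. The letter $C$ denotes constants that do not depend on the instance.

### 3.1. Definition of tame libraries

A nonempty set $B\subseteq D$ is a *base* if some instance $W$ with variable set $B$ has the identity assignment as its unique optimum. Fix a base and a finite set of *sorts*. Each sort has a default value in $B$, and each member of $B$ is the default of some sort. We write $0$ for the default value of every sort.

An instance with sorted variables is *admissible* if the all-zero assignment is optimal. The *excess* of an assignment or LP solution $x$ is

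$$e(x)=c(x)-c(0).$$

By exactness, it is nonnegative in an admissible instance. Admissibility is preserved by adding instances and by identifying variables of the same sort.

A *system* $P$ gives each sort $s$ a nonempty list $P_s\subseteq D^N$, for some $N$. Elements of different sorts are regarded as distinct. The system is *plain* if $N=1$, *centered* if every list contains $0=(0,\dots,0)$, and *nonzero* if some list contains another element. Powers $P^k$ are taken sort by sort. The *diagonal* of $P^k$ consists of the points $(a,\dots,a)$. If $P$ is centered, the *axes* consist of the points with at most one nonzero entry.

A $P$-valued assignment or LP solution takes its values from the lists of the respective sorts. Its excess is the sum of the excesses of its $N$ coordinates.

An *observation* of $P$ is a family $f$ of maps $P_s\to D$ such that, for every admissible instance and every $P$-valued assignment $x$,

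$$e(x)=0\ \Longrightarrow\ e(f(x))=0 .$$

A *morphism* $P\to Q$ is a family of maps $P_s\to Q_s$ whose coordinates are observations. Coordinate projections and the zero map are observations. Compositions and tuples of morphisms are morphisms.

Let $\Pi=(p_i)$ be a finite family of elements of $P$, not all zero, called *pins*. The pair $(P,\Pi)$ is *rigid* if every observation of a power of $P$ that vanishes at all the points $(p_i,\dots,p_i)$ vanishes everywhere. A *pinned instance* is a sorted instance with a distinct variable $v_i$ of the right sort for each pin. An assignment or LP solution *fits* $(P,\Pi)$ if it is $P$-valued and always gives $v_i$ the value $p_i$.

**Definition 4.** A library is *tame* if it is exact and the following hold for every base and every set of sorts.

- **(R)** If an LP solution of a pinned instance fits a plain rigid pair, then some assignment of no greater cost is nonzero at a pinned variable.
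- **(M)** Every plain, centered, nonzero system has a power with a nonzero observation that vanishes on the axes.

The assignment in (R) need not respect the lists. Section 6.2 checks the conditions on two examples.

For admissible instances, (R) extends to rigid pairs that are not plain, with excess in place of cost. Project to a coordinate on which some pin is nonzero. The image pair is rigid, and the excess does not increase.

### 3.2. Properties of observations

The gadget in part (a) below is a version of the indicator construction of [8]; compare [16, Lemma 5].

**Lemma 5.** *Let $P$ and $Q$ be systems.*

*(a) There is an admissible instance $\mathrm{Gad}(P)$, whose variables are the elements of $P$, in which the assignments of zero excess are exactly the observations of $P$.*

*(b) If $P$ is centered, every observation of $P$ maps $0$ to $0$.*

*(c) For each morphism $f:P\to Q$ there is a constant $C$ such that $e(f(x))\le Ce(x)$ for all $P$-valued LP solutions of admissible instances.*

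**Proof.** (a) For each map that is not an observation, take an instance and an assignment $x$ that witness this. Identify each variable $v$ with the element $x(v)$ of $P$. Add the finitely many resulting instances.

(b) Apply the observation to the zero assignment of $W$, with the variables of $W$ sorted in any way consistent with their defaults.

(c) Give nonnegative weights to all possible constraints on the elements of $P$. The admissible weightings form a rational polyhedral cone. On each of its finitely many generators, $f$ has zero excess whenever the identity assignment does. Hence $e(f)\le Ce(\mathrm{id})$ on the whole cone.

An LP solution $x$ defines a weighting: each constraint contributes its tuples, weighted by their probabilities. Under this weighting, any map $g$ has the cost of the LP solution $g(x)$. By exactness the weighting is admissible, and (c) follows. $\square$

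We often need to penalize a nonzero value. Designate one *anchor* variable for each member of $B$. Let $\nu(v)$ be a copy of $W$ on the anchors, with $v$ replacing the anchor that has the same default. It is admissible. When the anchors are zero, its excess is zero if $v=0$, and lies between $1$ and $C$ otherwise.

By exactness and linear programming duality, the excess in an admissible instance can be written as

$$e=\sum_\psi\psi ,\qquad \psi\ge0,\quad\psi(0)=0, \tag{1}$$

where each term depends on one variable or on the tuple of one constraint. The identity also holds in expectation for LP solutions. On values in $D^N$, we sum $\psi$ over the coordinates.

**Lemma 6.** *For all systems $P,Q$ there is a constant $C$ with the following property. Let $\bar x=(x_1,\dots,x_M)$ be a $P^M$-valued LP solution of an admissible instance, with $e(x_j)\le E$ for all $j$. Then*

$$\sum_\psi \mathbb E\max_F\psi(F(\bar x))\le CM^CE,$$

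*where $F$ ranges over the morphisms $P^M\to Q$. In particular, $e(F(\bar x))\le CM^CE$ for each $F$.*

**Proof.** On the arguments of one term $\psi$, the $x_j$ take at most $\kappa=(\max_s|P_s|)^r$ distinct tuples of values. Identify the arguments of $F$ that receive equal tuples. This shows that $\psi(F(\bar x))$ equals $\psi(F'(x_{j_1},\dots,x_{j_\kappa}))$ for some morphism $F':P^\kappa\to Q$ and some indices. Bound the maximum by the sum over the finitely many $F'$ and the $M^\kappa$ index tuples. Then sum over $\psi$ and apply (1) and Lemma 5(c). $\square$

### 3.3. Minimal systems

We next pass to a system with very few unary morphisms. The use of minimal retracts comes from tame congruence theory [7], and the cases that arise resemble those in Szendrei's study of term minimal algebras [15]. We prove everything that we use.

Say that $P$ *covers* $Q$ if every element of $Q$ is in the image of some morphism from a power of $P$ to $Q$. Covering is reflexive and transitive. For an observation $f$, let $V_f$ be the plain system formed by its images.

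**Lemma 7.** *For every plain, centered, nonzero system $V$, there is a centered nonzero system $T$ with the following properties.*

*(a) If $V'$ is $V$, or is a plain, centered, nonzero system covered by $T$, then some power of $V'$ has a nonzero morphism to $T$.*

*(b) The set $A$ of morphisms $T\to T$ consists of the zero map and a group $G$, whose identity we denote by $1$.*

*(c) For each nonzero observation $f$ of a power $T^k$, there are a morphism $\rho:V_f^m\to T$ and tuples $\bar h_1,\dots,\bar h_m\in A^k$ such that*

$$\rho\big(f(\bar h_1),\dots,f(\bar h_m)\big)=1. \tag{2}$$

Here $f(\bar h)$ denotes the map $x\mapsto f(h_1x,\dots,h_kx)$. We call $T$ a *minimal system* for $V$.

**Proof.** There are finitely many plain, centered, nonzero systems. Among those covered by $V$, choose $U$ so that each such system covered by $U$ also covers $U$. Put $K=|D|$.

For a nonzero observation $f$ of a power of $U$, let $\mathcal I(f)$ be the set of nonzero idempotent morphisms $U^K\to U^K$ of the form

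$$\rho(f\circ h_1,\dots,f\circ h_m),$$

where the $h_j$ are morphisms from $U^K$ to the domain of $f$, and $\rho:V_f^m\to U^K$ is a morphism.

This set is nonempty. Choose a sort with $U_s\ne\{0\}$ and a point $p\in U_s^K$ that lists all of $U_s$. Since $V_f$ covers $U$, each entry of $p$ is obtained by applying a morphism to values of $f$. The arguments of $f$ can be selected from the entries of $p$. So some morphism of the displayed form fixes $p$, and an idempotent power of it belongs to $\mathcal I(f)$.

Choose $f_0$ with $\mathcal I(f_0)$ minimal under inclusion. Choose $\iota\in\mathcal I(f_0)$ with the smallest image, and let $T$ be that image.

For (a), the system $V'$ covers $U$, and $U$ covers $T$.

For (c), put $f'=f(\iota x_1,\dots,\iota x_k)$. Substituting the expression for $\iota$ in terms of $f_0$ shows that $\mathcal I(f')\subseteq\mathcal I(f_0)$. By minimality, $\iota\in\mathcal I(f')$. Restricting the resulting expression to $T$, and composing it with $\iota$, gives (2).

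For (b), let $h\in A$ be nonzero and idempotent. Then $h\iota\in\mathcal I(f_0)$, so $h=1$ by the choice of $\iota$. Consequently every non-bijective member of $A$ has a zero power, and so fixes no nonzero element.

Some nonzero element $t$ is sent to zero by all non-bijective members of $A$. Otherwise we could keep applying them to nonzero elements until an element repeated. Now suppose that $h\ne0$ is not bijective. Apply (2) to a nonzero coordinate of $h$ and evaluate at $t$. Each $hh_j$ is non-bijective, so $t=\rho(0,\dots,0)=0$, a contradiction. $\square$

An *operation* of $T$ is a morphism $T^k\to T$. Operations act on $A$ by composition. By (2), an operation that vanishes on $A^k$ is zero.

For $g,g'\in A$, write $g\equiv g'$ if

$$F(g,\bar h)=0\iff F(g',\bar h)=0$$

for all operations $F$ and all tuples $\bar h$ from $A$. This equivalence is respected by all operations and by composition on the right with members of $G$. The class of $0$ is $\{0\}$. Thus operations act on the quotient $\bar A=A/{\equiv}$, and an operation that vanishes on $\bar A$ is zero.

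A *multiplication* $\wedge$ and a *subtraction* $\ominus$ are binary operations satisfying

$$x\wedge x=x,\quad x\wedge0=0\wedge x=0;\qquad\qquad x\ominus0=x,\quad x\ominus x=0.$$

No other laws are assumed. To construct one, it is enough that $x\wedge x$, respectively $x\ominus 0$, be a nonzero map. We can then normalize by its inverse in $G$.

**Lemma 8.** *If a nonzero observation of a power of $T$ vanishes on the axes, then $T$ has a multiplication. In particular, (M) implies that $T$ has a multiplication.*

**Proof.** Call the observation $f$. By (2), the operation $F=\rho(f(\bar y_1),\dots,f(\bar y_m))$ is nonzero, and it vanishes on the axes. Choose a tuple $\bar h$ from $A$ with $F(\bar h)\ne0$ and as few nonzero entries as possible. There are at least two; say $h_1\ne0$. By minimality, $F(h_1x,h_2y,h_3y,\dots)$ normalizes to a multiplication.

For the last statement, apply (M) to the image of a nonzero coordinate of $T$. $\square$

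Table 1 shows how the rest of the proof divides.

**Table 1.** The possibilities for a minimal system when (R) holds

| Multiplication | Subtraction | Consequence |
|---|---|---|
| No | No | Impossible (Section 4.2) |
| No | Yes | Minimum distance reduces to TOP-TWO (Section 4.2) |
| Yes | No | Products of relaxed solutions can be rounded (Section 5.1) |
| Yes | Yes | Products and differences of relaxed solutions can be rounded (Section 5.1) |

## 4. Complexity of libraries that are not tame

A solution to TOP-TWO reveals the least cost of a nonzero assignment of a sorted instance. Both transformations below use this quantity.

### 4.1. Failure of rounding

**Theorem 9.** *If (R) fails, then TOP-TWO$(\Gamma)$ is NP-hard.*

Fix the base, the sorts, and the sorts of the pins in a counterexample to (R). Let $\mathcal R$ be the finite set of all plain rigid pairs with these data. We denote a pair by its system. For $U\in\mathcal R$ and a pinned instance $I$, let $\mathrm{opt}_U(I)$ be the least cost of an assignment that fits $U$. Let $\mathrm{opt}_*(I)$ be the minimum over $U\in\mathcal R$.

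**Construction 10.**

*Input:* A pair $U\in\mathcal R$ and a pinned instance $I$.

*Output:* A sorted instance $I'$ containing the constraints of $I$.

(i) Add one copy of $\mathrm{Gad}(U^{|D|})$ for each unpinned variable, and one further copy.

(ii) Identify each unpinned variable, say of sort $s$, with a point of its copy that lists all of $U_s$.

(iii) Identify the diagonals of all the copies. Identify each $v_i$ with the diagonal point of its pin.

(iv) Repeat the gadget constraints $R$ times, where $R$ exceeds the cost of every assignment of $I$.

Let $\lambda'$ be the least cost of a nonzero assignment of $I'$, minus the cost of the gadgets at zero. We claim that

$$\mathrm{opt}_*(I)\le\lambda'\le\mathrm{opt}_U(I). \tag{3}$$

An assignment that fits $U$ extends to each gadget by a projection, which proves the upper bound.

It follows that a cheapest nonzero assignment restricts to an observation on every gadget. These observations have a common diagonal. If it vanished on the pins, they would all be zero by rigidity. So it does not. Let $U'$ be the union of their images, with the images of the old pins as its pins.

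The pair $U'$ is rigid. Indeed, let $o$ be an observation of a power of $U'$ that vanishes at its pins. For any gadget observations $f_j$, the composite $o(f_1(\bar x_1),\dots,f_k(\bar x_k))$ vanishes at the pins of $U$, so it is zero. Every argument of $o$ arises in this way. The assignment fits $U'$ on $I$, which proves (3).

**Proof of Theorem 9.** Choose an inclusion-minimal $\mathcal S\subseteq\mathcal R$ such that $\mathrm{opt}_*=\min_{U\in\mathcal S}\mathrm{opt}_U$ on all pinned instances.

We first show that TOP-TWO computes $\mathrm{opt}_U$ for each $U\in\mathcal S$. By minimality, there is an instance $I_U$ on which $U$ is strictly better than all other members of $\mathcal S$. Given $J$, let $I$ be the sum of $J$ and $I_U$, sharing only the pinned variables. Repeat the constraints of $I_U$ a number of times $R_0$ that exceeds every cost in $J$. Then

$$\mathrm{opt}_*(I)=\mathrm{opt}_U(I)=R_0\,\mathrm{opt}_U(I_U)+\mathrm{opt}_U(J),$$

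and (3) recovers $\mathrm{opt}_U(J)$.

Computing $\mathrm{opt}_U$ is the minimization problem of a library $\Gamma_U$ on the domain $\prod_sU_s$. Its functions are those of $\Gamma$, with each argument either read from a specified coordinate or replaced by a pin. An instance of $\Gamma_U$ becomes a pinned instance when each variable is split into its coordinates. Conversely, a pinned instance and its fitting LP solutions transfer to $\Gamma_U$ by padding the unused coordinates. If some $\Gamma_U$ with $U\in\mathcal S$ is not exact, Theorem 1 finishes the proof.

Suppose that all of them are exact. Take a pinned instance $I$ and an LP solution of cost $L$ that fits some $P\in\mathcal R$. We may assume that it is optimal among the fitting solutions, and that its probabilities are multiples of $1/q$ for some integer $q$.

Make $q$ copies of each variable and each constraint, labeled by values and tuples in the prescribed proportions. At each position of each constraint, match the copies of the constraint to the copies of the variable so that the labels agree. Merge the copies of each pinned variable. The labels form an assignment of the new instance that fits $P$ and costs $qL$.

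Hence some assignment of cost at most $qL$ fits a member $U$ of $\mathcal S$. Averaging over the copies gives an LP solution of $I$ that fits $U$ and costs at most $L$. Since $\Gamma_U$ is exact, $\mathrm{opt}_U(I)\le L$. This proves (R) for the chosen data, a contradiction. $\square$

### 4.2. Failure of the axis condition

**Theorem 11.** *If (R) holds and (M) fails, then TOP-TWO$(\Gamma)$ is NP-hard.*

Let $V$ violate (M), let $T$ be a minimal system for $V$, and let $f:V^k\to T$ be a nonzero morphism. If $T$ had a multiplication, $f(\bar x)\wedge f(\bar y)$ would be nonzero and would vanish on the axes. So $T$ has none, and Lemma 8 gives

$$\text{every observation of a power of }T\text{ that vanishes on the axes is zero.} \tag{4}$$

*The system $T$ has a subtraction.* Suppose not. We first show that $T$ is rigid when all its elements are pins. Otherwise (2) gives a nonzero operation $F$ with zero diagonal. By (4), it is nonzero on some axis. Putting $x$ in that position and $y$ elsewhere gives a subtraction.

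Now take $\mathrm{Gad}(T^k)$ with $k$ large, and identify its $k$ axes pointwise. Add $\nu(v)$ for each nonzero point $v$ of the common axis, using zero points as anchors. Choosing one of the $k$ projections uniformly defines a $T$-valued LP solution, because identified points have equal marginals. This solution is deterministic on the diagonal and has excess $O(1/k)<1$.

By (R), there is a nonzero assignment of excess zero. It is an observation of $T^k$ that vanishes on the axes, contrary to (4).

*The quotient $\bar A$ is a vector space.* Write $0\ominus y=hy$ with $h\in A$. If $h=0$, then $x\ominus(x\ominus y)$ is a multiplication. So $h\in G$, and $x\oplus y=x\ominus h^{-1}y$ satisfies

$$x\oplus0=0\oplus x=x,\qquad x\oplus hx=0.$$

Two operations $f,f'$ that agree on the axes act identically on $\bar A$. To see this, take any operation $F$ and put $w=F(f(\bar x),\bar z)$ and $w'=F(f'(\bar x),\bar z)$. Both $w\ominus w'$ and $w'\ominus w$ vanish on the axes, so they are zero by (4). Hence $w$ and $w'$ vanish at the same points.

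It follows that $\oplus$ makes $\bar A$ an abelian group, and that every operation acts additively on it. The group $G$ permutes the nonzero elements transitively, so they all have the same prime order $p$. Thus $\bar A$ is a nonzero vector space over $\mathbb F_p$.

**Construction 12.**

*Input:* A nonzero linear code over $\mathbb F_p$.

*Output:* An admissible instance.

(i) Describe the code by equations $x+y+z=0$ and $x=0$, using auxiliary unknowns that are determined by the code coordinates. Make each unknown occur in a ternary equation.

(ii) For each unknown $x$, create a copy $T_x$ of the elements of $T$.

(iii) For each ternary equation, add a copy of $\mathrm{Gad}(T^3)$, and identify its axes with $T_x,T_y,T_z$. Identify all zero points of the same sort, and use zero points as anchors.

(iv) Add $\nu$ at the nonzero diagonal points of the gadgets. For each equation $x=0$, add $\nu$ at the nonzero points of $T_x$.

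(v) For each code coordinate $x$, add $\nu$ at the nonzero points of $T_x$.

(vi) Repeat the constraints of steps (iii) and (iv) more times than the largest possible excess from step (v).

**Proof of Theorem 11.** Let $\Delta$ be the minimum distance of the code and $\lambda$ the least excess of a nonzero assignment. By Theorem 2, it suffices to show that $\Delta\le\lambda\le C\Delta$.

Embed $\mathbb F_p$ additively in $\bar A$, and choose representatives $u_a\in A$ for $a\in\mathbb F_p$. Given a nonzero codeword, assign $u_a$ to $T_x$ whenever $x$ has value $a$. To a gadget whose unknowns have values $a,b,c$, assign the operation $(u_ax\oplus u_by)\oplus u_cz$. It has the required axes. Its diagonal is equivalent to zero, and therefore is zero. A nonzero coordinate of this $T$-valued assignment has excess at most $C$ times the weight of the codeword.

Conversely, a nonzero assignment of excess $\lambda$ has no excess from steps (iii) and (iv). It is therefore an observation on each gadget. Its values form a plain, centered, nonzero system $V'$ covered by $T$. By Lemma 7(a), there is a nonzero morphism $\rho:V'^m\to T$.

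For suitable gadget observations $f_j$, the operation $\rho(f_1(\bar x_1),\dots,f_m(\bar x_m))$ is nonzero. By (4), it is nonzero on an axis. Hence some morphism $\rho'(y)=\rho(0,\dots,y,\dots,0)$ is nonzero on the values assigned to some $T_x$.

Composing the assignment with $\rho'$ gives an element $u_x\in A$ for each unknown, not all zero. By step (iv) and additivity, their classes solve the equations in $\bar A$. A suitable linear functional $\bar A\to\mathbb F_p$ gives a nonzero codeword. Each coordinate in its support contributes at least $1$ in step (v), so $\Delta\le\lambda$. $\square$

## 5. Complexity of tame libraries

In this section $\Gamma$ is tame. We use the relaxations of Sherali and Adams [13]. A *pseudo-distribution of level $k$* gives each set of at most $k$ variables a distribution on its assignments, consistently under taking marginals. If $k\ge r$, it induces an LP solution.

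Conditioning on values of positive probability for $j$ variables lowers the level by $j$. Independent pseudo-distributions can be combined by a morphism, one set of variables at a time.

### 5.1. Rounding in a minimal system

A family $\mathcal M$ of pseudo-distributions is *closed* if every assignment of at most two variables that has positive probability in some member has probability one in some member.

**Lemma 13.** *Let $T$ be a minimal system. Let $\mathcal M$ be a closed family of $T$-valued pseudo-distributions of level $r+1$ on an admissible instance, each of excess at most $E$. Suppose that some $\mu_0\in\mathcal M$ gives some variable a fixed nonzero value. Then there is a nonzero assignment of excess at most*

$$C(\log n)^CE+\tfrac12 .$$

**Proof.** We first improve the multiplication given by Lemma 8. Choose one with as few $g\in G$ as possible satisfying $1\wedge g\ne0$. Suppose that some such $g$ is not equivalent to $1$. Then there is a binary operation $w$ for which exactly one of $w(1,1)$ and $w(1,g)$ is zero.

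We may assume that $w(1,1)=1$ and $w(1,g)=0$. If necessary, substitute $gy$ for $y$ in both operations, replace $g$ by $g^{-1}$, and normalize. But then $(x\wedge y)\wedge w(x,y)$ contradicts the choice of $\wedge$. Therefore, on $\bar A$,

$$a\wedge a=a,\qquad a\wedge a'=0\quad\text{for }a\ne a'. \tag{5}$$

The plan is to refine the sorts and give each new sort a list contained in $T$. We will construct a nonzero $z\in T$ and $T$-valued LP solutions $y_g$, one for each $g\in G$, with the following properties.

1. Each $y_g$ has excess at most $C(\log n)^CE$.
2. For each $g$, the variables can be given new sorts so that $y_g$ leaves the list of any one variable with probability at most $1/(C'n)$. Here $C'$ is any prescribed constant.
3. Each $y_g$ gives some variable the fixed value $gz$, and the new lists are rigid with these values as pins.

This suffices. In each $y_g$, replace the values outside a list by a fixed member of that list. For large $C'$, the total excess rises by at most $1/2$. Apply (R) to the disjoint union of $|G|$ copies of the instance, and keep a copy on which the result is nonzero.

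For property 3, note that an observation of $T$ that vanishes on the orbit $Gz$ is zero. Otherwise, evaluating (2) at $z$ would give $z=0$.

*Case 1: $T$ has no subtraction.* For each $t\in T_s$, create a sort $(s,t)$. Its list $L_t$ consists of all $\wedge$-products of elements of $T_s$ that have $t$ as a factor, with any bracketing.

Let $z$ be the fixed value in $\mu_0$. Let $y_g$ be a product of $O(\log n)$ independent copies of $g\mu_0$. Give each variable the sort $(s,t)$, where $t$ is its most likely value under $g\mu_0$. With enough copies, one of the factors equals $t$ except with probability $1/(C'n)$. This gives property 2, and Lemma 6 gives property 1.

Let $o$ be an observation of a power of the new system that vanishes at the pins. Each of its values is a value of a map

$$O(t,\bar x)=o_{(s,t)}\big(w_1(t,\bar x),\dots,w_k(t,\bar x)\big),$$

where the $w_i$ are products containing the variable $t$. Such a map is an observation of a power of $T$, as one sees by re-sorting the variables of an instance according to $t$. Its diagonal vanishes on $Gz$, and hence everywhere.

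Suppose that $O\ne0$. By (2), the operation $F=\rho(O(\bar y_1),\dots,O(\bar y_m))$ is nonzero at some blocks $\bar h_1,\dots,\bar h_m$ from $A$. Let $g_j$ be the first entry of block $j$. By (5), replacing the entries not equivalent to $g_j$ by zero does not change $O(\bar h_j)$. Replacing the remaining entries by $g_j$ keeps $F$ nonzero.

Now put $g_jx$ in the positions that hold $g_j$, and $g_jy$ in the other positions of block $j$. The resulting binary operation is nonzero at $(x,0)$ and zero at $(x,x)$. This gives a subtraction, a contradiction. So $o=0$, which proves property 3.

*Case 2: $T$ has a subtraction.* Put $x\setminus y=x\ominus(x\wedge y)$. Then $x\setminus0=x$ and $x\setminus x=0$. On $\bar A$, we have $a\setminus a'=a$ whenever $a\ne a'$.

A *character* of $T_s$ is a map $\chi:T_s\to\bar A$ that commutes with all operations. We claim that every nonzero element has a nonzero value under some character.

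Let $x\triangleright y$ be obtained from $x$ by applying $\setminus\,gy$ successively for all $g\in G$. On $T$, we have $x\triangleright0=x$. On $\bar A$, the value $x\triangleright y$ is zero unless $x\ne0$ and $y=0$. Enumerate $T_s$ as $\bar t=(t_1,\dots,t_k)$, and let $w_1,\dots,w_l$ be all the $k$-ary operations that vanish at $\bar t$. If $t_j\ne0$, the operation

$$(\cdots(x_j\triangleright w_1(\bar x))\cdots)\triangleright w_l(\bar x)$$

is nonzero at $\bar t$. It is therefore nonzero at some $\bar a\in\bar A^k$. There $a_j\ne0$ and all the $w_i$ vanish. Whenever $t_i=F(\bar t)$, both $x_i\setminus F(\bar x)$ and $F(\bar x)\setminus x_i$ are among the $w$'s, so $a_i=F(\bar a)$. Thus $t_i\mapsto a_i$ is the required character.

Call two elements of $T_s$ *alike* if all characters agree on them. The new sorts and lists are the classes of alike elements. We show that they are rigid with pins $Gz$, for every $z\ne0$.

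Put $\pi(x,y)=x\setminus(x\setminus y)$. It acts on $\bar A$ as in (5). If $x$ and $y$ are alike, the claim gives $x\setminus y=0$, so $\pi(x,y)=x$. Define $\alpha=(\alpha_1,\dots,\alpha_k)$ by

$$\alpha_i(\bar x)=\pi(\cdots\pi(\pi(x_i,x_1),x_2)\cdots,x_k).$$

The entries of $\alpha(\bar x)$ are always alike, and $\alpha$ fixes every tuple of alike elements.

Let $o$ be an observation of the $k$th power of the new system that vanishes at the pins. Then $O=o\circ\alpha$ is an observation of $T^k$. As in Case 1, its diagonal is zero. Suppose that $O\ne0$, and apply (2). Since $O\circ\alpha=O$, we may replace each block $\bar h_j$ by $\alpha(\bar h_j)$, whose entries are equivalent. We may then make the entries of each block equal while keeping the left side of (2) nonzero. This contradicts the vanishing of the diagonal. Hence $O=0$ and $o=0$.

It remains to construct the $y_g$. A *literal* $\ell$ is an event $\chi(x(v))=a$, where $v$ is a variable, $\chi$ is a character, and $a\in\bar A$ is nonzero. There are $L=O(n)$ literals. The literals at $v$ determine the class of $x(v)$. A literal holds for $x\wedge y$ exactly when it holds for both $x$ and $y$. It holds for $x\setminus y$ exactly when it holds for $x$ and fails for $y$.

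Two literals are *tied* if their truth values agree almost surely in every member of $\mathcal M$. Put $\delta=1/(4\log_2L+4)$. We choose members $\mu_j$ and literals $\ell_j$, starting with $\mu_0$ and a literal $\ell_0$ that always holds under it. Define the pseudometric

$$\mathrm{dist}_j(\ell,\ell')=\max_{i\le j}\Pr_{\mu_i}[\ell\text{ and }\ell'\text{ disagree}],$$

and consider the open ball of radius $1/2-j\delta$ around $\ell_j$.

Suppose that a literal $\ell'$ not tied to $\ell_j$ is within distance $\delta$ of it. By closedness, some $\mu_{j+1}\in\mathcal M$ makes the two literals disagree with probability one. Their $\mathrm{dist}_{j+1}$-balls of radius $1/2-(j+1)\delta$ are disjoint and lie in the previous ball. Let $\ell_{j+1}$ be the center of the smaller one.

The number of literals in the ball at least halves, so the process stops within $\log_2L$ steps. The final literal $\ell$ holds under $\mu_0$ with probability at least $3/4$. Every literal not tied to $\ell$ disagrees with it with probability greater than $\delta$ under some $\mu_i$.

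Let $v$ be the variable of $\ell$. Condition each $\mu_i$ on each value of $v$ that has probability at least $\delta/(2|T|)$, where $|T|$ is the number of elements of $T$. Since excesses are nonnegative, each conditioned solution has excess at most $2|T|E/\delta$. In each of them $\ell$ has a fixed truth value, and in at least one it is true. Every literal not tied to $\ell$ disagrees with $\ell$ with probability at least $\delta/2$ in one of them.

Take $O(\delta^{-1}\log n)$ independent copies of each conditioned solution. Multiply those in which $\ell$ is true, and remove the others using $\setminus$. Call the result $y$. Every literal tied to $\ell$ holds for $y$. With enough copies, every other literal holds with probability at most $1/(C''n)$, for any prescribed constant $C''$.

So $y$ lies in one fixed class at each variable, with the probability required in property 2. Also $y(v)$ is a fixed nonzero element $z$. Put $y_g=gy$; note that $g$ maps classes into classes. Lemma 6 gives property 1, because $O(\log^3n)$ copies were used. $\square$

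### 5.2. Good explanations cannot vary freely

Consider an admissible instance in which every nonzero assignment has excess at least $\lambda\ge1$. Let $P$ be a plain nonzero system that is not rigid when all its elements are pins.

Then some power of $P$ has a nonzero observation with zero diagonal. Its image is centered; let $T$ be a minimal system for that image. By Lemma 7(a) and Lemma 5(b), there is a morphism $f:P^q\to T$ with zero diagonal such that

$$f(a_1,\dots,a_q)=z\ne0$$

for some elements $a_1,\dots,a_q$ of some list $P_\sigma$. Necessarily $|P_\sigma|\ge2$.

Given an integer $d$, call a partial assignment *plausible* if its values have probability one in some $P$-valued pseudo-distribution of level $2d+r+1$ that has excess at most $\lambda$ under every conditioning on at most $2d$ variables. After multiplication by the probabilities of the conditioning events, these conditions are linear. So plausibility can be tested in time $n^{O(d)}$. Restrictions of plausible assignments are plausible.

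**Lemma 14.** *There is a $d=(\log n)^{O(1)}$ such that every set of $d$ variables of sort $\sigma$ has a $P_\sigma$-valued assignment that is not plausible.*

**Proof.** Let $H$ be the number of ordered $q$-tuples of distinct indices from $\{1,\dots,q|D|\}$. Put $d=H^k$, with $k$ to be chosen. Suppose that all assignments of some $d$ variables are plausible. Name these variables $u_\tau$, where $\tau=(\tau_1,\dots,\tau_k)$ ranges over the sequences of $k$ such tuples.

Take independent pseudo-distributions $x_{ij}$, for $i\le k$ and $j\le q|D|$, that witness plausibility. Choose them so that $x_{ij}(u_\tau)=a_l$ whenever $j$ is the $l$th entry of $\tau_i$. Define

$$y_\tau=f(x_{1,\tau_1})\wedge\cdots\wedge f(x_{k,\tau_k}),$$

with any fixed bracketing, where $x_{i,\tau_i}$ is the tuple of inputs selected by $\tau_i$. Then $y_\tau(u_\tau)=z$.

At any variable, and for each $i$, some $q$ of the $x_{ij}$ have the same value, and $f$ vanishes on them. So, for every outcome, $y_\tau$ is nonzero at that variable for at most a fraction $(1-1/H)^k$ of the sequences $\tau$. By (1) and Lemma 6,

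$$\frac1d\sum_\tau e(y_\tau)\le E:=r(1-1/H)^k\,C\,(kq|D|)^C\lambda. \tag{6}$$

A *state* consists of at most $2d$ variables and, for each $x_{ij}$, an assignment of these variables with positive probability. Inequality (6) remains true after conditioning on any state. Call a state *cheap for $\tau$* if the conditioned $y_\tau$ has excess at most $E$.

Start with the empty state and consider the sequences $\tau$ in turn. If adding at most two variables can produce a state with no extension that is cheap for $\tau$, move to that state. This cannot succeed for all $d$ sequences, since the final state would violate (6). So we reach a sequence $\tau$ and a state $\omega$, on at most $2d-2$ variables, such that every extension of $\omega$ by at most two variables has a further extension that is cheap for $\tau$.

Let $\mathcal M$ consist of the pseudo-distributions of $y_\tau$ conditioned on the cheap extensions of $\omega$. It is nonempty. It is also closed. If a member allows certain values on two variables, extend $\omega$ by input values that produce them, and then pass to a cheap extension.

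Choose $k=O(\log\log n)$ so large that the bound of Lemma 13 is at most $\lambda/4+1/2$. That lemma then gives a nonzero assignment of excess less than $\lambda$, a contradiction. $\square$

The next step adapts the disambiguation argument of Alon, Hanneke, Holzman and Moran [2].

**Lemma 15.** *In time $n^{O(d\log n)}$, one can list maps that assign an element of $P_\sigma$ to each variable of sort $\sigma$, with the following property. Every $P$-valued assignment $x$ of excess at most $\lambda$ differs from one of these maps at all variables of sort $\sigma$.*

**Proof.** Order these variables as $v_1,v_2,\dots$, and put $m=|P_\sigma|$. A partial assignment $\theta$ *shatters* a set $X$ if all its $P_\sigma$-valued extensions to $X$ are plausible. By Lemma 14, shattered sets have fewer than $d$ elements. For $\theta$ defined on some of the variables before $v_i$, let $N_i(\theta)$ count the subsets of $\{v_i,v_{i+1},\dots\}$ that it shatters.

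If all $m$ extensions of $\theta$ to $v_i$ shatter $X$, then $\theta$ shatters both $X$ and $X\cup\{v_i\}$. If at least one does, then $\theta$ shatters $X$. Hence

$$\sum_{a\in P_\sigma}N_{i+1}(\theta\cup\{v_i\leftarrow a\})\le(m-1)N_i(\theta).$$

Start with $\theta$ empty. At $v_i$, find the value $a$ with the smallest summand. If $x(v_i)\ne a$, output $a$ and leave $\theta$ unchanged. Otherwise record a *mistake*, add $v_i\leftarrow a$ to $\theta$, and output any other value.

The count starts at no more than $(n+1)^d$ and never increases. Each mistake multiplies it by at most $1-1/m$. It remains positive, because $\theta$ is a restriction of $x$ and so shatters the empty set. Thus there are $O(d\log n)$ mistakes. The output depends only on their positions, and we can try all possibilities. $\square$

### 5.3. The algorithm

We first compute the second-best cost. Find an optimal assignment $b$ by Theorem 1, and let $B$ be its set of values. Identify all variables that have the same value under $b$. This gives an instance on $B$ in which the identity is optimal. If it has another optimum, we have found a tie with $b$ and are done. Otherwise $B$ is a base, and sorting the variables by their values under $b$ makes the input admissible.

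**Construction 16.**

*Input:* An admissible instance $I$.

*Output:* An admissible instance $I^*$ with a unique optimum.

(i) Add new anchors, and add $\nu(v)$ for each variable $v$ of $I$.

(ii) Repeat the constraints of $I$ a number of times $R$ that exceeds the largest possible excess from step (i).

(iii) Add copies of $W$ on the anchors, more of them than the excess caused by changing one variable of $I$.

(A cheapest nonzero assignment of $I^*$ has zero anchors, and it restricts to a cheapest nonzero assignment of $I$. If its excess is $\lambda$, the corresponding excess in $I$ is $\lfloor\lambda/R\rfloor$.)

**Proof of the upper bound in Theorem 3.** Let $x$ be a cheapest nonzero assignment of $I^*$, with excess $\lambda\ge1$. We describe a branching procedure in which every guess is tried. First guess $\lambda$, which is polynomially bounded. Start with one sort for each member of $B$, with list $D$. Then repeat the following steps.

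1. For each sort, guess the set of values that $x$ takes on it, within the current list. Make this set the new list, and guess one variable taking each of its values. Call the resulting system $P$, and take all its elements as pins. Discard the branch if $P$ is zero.
2. If $P$ is rigid, output the least excess of a fitting LP solution, and stop.
3. Otherwise guess one of the maps of Lemma 15. Split the sort $\sigma$ according to the value of this map, and delete that value from the list of each part.

Each round replaces one sort by at most $|D|$ sorts with shorter lists. So the number of rounds is bounded in terms of $|D|$. Only finitely many systems can occur, and the information needed about them can be built into the algorithm. The total time is $2^{(\log n)^{O(1)}}$.

By (R), every output is at least $\lambda$, whether or not the guesses are correct. On a branch with correct guesses, $x$ fits the final pair, so the output is at most $\lambda$. The least output is therefore $\lambda$.

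To find an assignment, return to $I$. Identify two variables with the same value under $b$ whenever this leaves the second-best cost unchanged. Such a pair exists as long as more than $|D|$ variables share a value under $b$. We finish with at most $|D|^2$ variables and solve by exhaustive search. $\square$

Together with Theorems 1, 9 and 11, this proves Theorem 3.

## 6. Additional results and concluding remarks

### 6.1. Approximation, and knowledge of the best explanation

**Theorem 17.** *Let $\Gamma$ be a library that is not tame, and let $0<\epsilon<1$. It is NP-hard to find two distinct explanations whose probabilities are within a ratio $2^{n^{1-\epsilon}}$ of the best and the second-best, respectively. If $\Gamma$ is exact, this remains true when the best explanation is unique and is part of the input.*

**Proof.** Repeat every constraint $R$ times. The new size is at most $Rn$, and distinct probabilities now differ by a factor of at least $2^R$. A polynomially large $R$ satisfies $R>(Rn)^{1-\epsilon}$, so an approximate answer is exact.

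If $\Gamma$ is exact, we can compute the best explanation ourselves. Before repeating the constraints, apply the preprocessing of Section 5.3, which does not use tameness. It either solves the instance or makes the optimum unique. $\square$

For exact libraries and instances with a unique optimum, Theorems 3 and 17 thus classify the SECOND-BEST-MAP problem of [1].

### 6.2. Two examples

Let $D=\{0,1\}$, and let $\Gamma$ contain only the parity of three bits. The zero assignment always costs nothing, so $\Gamma$ is exact. The observations of $\{0,1\}^k$ are linear, so (M) fails. The best explanation is trivial and the second-best is NP-hard.

Now let $D=\{-1,0,1\}$, and let $\Gamma$ contain the two functions

$$\varphi_\pm(x,y)=[\,x\ne0\text{ and }y\ne\pm x\,].$$

These say that an active cause tends to activate another with the same or the opposite sign. Again $\Gamma$ is exact, and its only base is $\{0\}$. Let $x\wedge y$ be $x$ if $x=y$, and $0$ otherwise. This map and negation are observations, and the first proves (M).

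The observation $x\wedge(-y)$ has zero diagonal, so no list of a plain rigid pair contains both $1$ and $-1$. On such lists, both costs are submodular functions of the indicators of being nonzero. The linear program is exact for these [10], which proves (R). So $\Gamma$ is tame.

In contrast, fixing one variable to $1$ makes minimization NP-hard. We have $\varphi_+(1,v)+\varphi_-(1,v)=1+[v=0]$, which can force all variables to be nonzero, and $\varphi_-$ then expresses Max-Cut. Thus Theorem 3 gives an algorithm for a library whose subproblems with fixed variables are hard.

### 6.3. Concluding remarks

The two outcomes of Theorem 3 exclude each other unless every problem in NP can be solved in quasi-polynomial time. We do not know whether every tame library admits a polynomial-time algorithm. Our bound comes from the polylogarithmic loss in Lemma 13 and the guesses in Lemma 15.

Three extensions are not covered. Zero likelihoods would invalidate the replacement of rare values in Lemma 13. The $K$th-best explanation for $K>2$ requires comparison with assignments that are not optimal, and for these (1) is unavailable. Finally, when the best explanation is itself NP-hard to find, we have not classified how much it helps to be given it.
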